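# Strategyproof Condorcet Extensions with Logarithmically Many Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbard–Satterthwaite theorem can be escaped by letting a voting rule return several winners. We study how many winners are needed when there are $n$ voters with strict preferences over $m$ alternatives and sets are compared by Fishburn's extension. Brandt and Lederer showed that, under mild conditions, strategyproof rules based on majority margins contain the top cycle and therefore sometimes return all $m$ alternatives. We prove that unrestricted rules can do exponentially better: there is an anonymous and strategyproof Condorcet extension that never returns more than $O(\log(mn))$ alternatives. This is optimal up to a constant factor when $n$ is odd and polynomially related to $m$. We also give two bounds that are independent of $n$. First, $O(\sqrt m\log^{3/2}m)$ winners always suffice. Second, $O(\log(1/\varepsilon))$ winners suffice if only Condorcet winners with margins above $\varepsilon n+4$ must be elected uniquely. Our rules are neither neutral nor Pareto-optimal.

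## 1 Introduction

According to the theorem of Gibbard (1973) and Satterthwaite (1975), a voting rule that always picks one winner and has at least three possible outcomes is dictatorial or manipulable. A classic response is to move to social choice correspondences (SCCs), which return a set of winners and leave the final decision to a chairperson or a lottery. Fishburn's extension describes voters who do not know how this decision will be made. Such a voter prefers a set $X$ to a set $Y$ if he ranks $X\setminus Y$ above $Y$ and $X$ above $Y\setminus X$. Several SCCs are strategyproof in this sense. Some of them are even Condorcet extensions, which means that they elect an alternative uniquely whenever it wins all of its majority comparisons.

The value of this escape depends on the size of the choice sets, since an SCC that always returns everything is trivially strategyproof. Here, the existing results are discouraging. Brandt and Lederer (2023) studied pairwise SCCs, which use only the majority margins. They proved that every pairwise SCC that is strategyproof, non-imposing, neutral, and homogeneous contains the top cycle. Such an SCC rejects nothing whenever the majority relation is strongly connected. They also observed that one can refine the top cycle by first deleting Pareto-dominated alternatives, but the resulting rule can still return all alternatives. This leaves open whether large choice sets are forced by strategyproofness or by the accompanying assumptions.

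In this paper, we show that strategyproofness requires far fewer winners. Our main theorem provides an anonymous and strategyproof Condorcet extension with $O(\log(mn))$ winners in every profile. When there is no Condorcet winner, the choice set can be required to contain the winner of any given anonymous single-valued rule. A matching lower bound shows that the optimal number of winners is $\Theta(\log m)$ when $n$ is odd and polynomially related to $m$.

Large electorates do not restore the need for large choice sets. For every $n$, there is an anonymous and strategyproof Condorcet extension with $O(\sqrt m\log^{3/2}m)$ winners. If narrow Condorcet winners need not be elected, the number of winners can be bounded independently of both $m$ and $n$. In particular, an absolute constant number of winners makes anonymity, unanimity, and strategyproofness compatible.

The constructions rest on a new way of providing incentives. We add a few alternatives to the choice set and select them so that they encode a checksum of the profile. A voter can change the checksum, but never in a way that he prefers. The added alternatives need not be good ones and the constants are large, so we do not propose these rules for practical use. They establish how much indecisiveness strategyproofness itself can explain.

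## 2 Related Work

The preference extension we use is named after Fishburn (1972) and was applied to manipulation by Gärdenfors (1979). The known strategyproof SCCs include the omninomination rule and the Condorcet rule (Gärdenfors, 1976), the Pareto rule (Feldman, 1979), the top cycle (see Brandt and Brill, 2011), and the top cycle of the Pareto-optimal alternatives (Brandt and Lederer, 2023). Given enough voters, each of them returns all alternatives in some profile. For at most four voters, it is also strategyproof to return the Condorcet winner if there is one and the top-ranked alternatives otherwise (Brandt and Lederer, 2025, Remark 3).

Negative results typically restrict the information that a rule may use, strengthen strategyproofness, or admit indifferences. Brandt and Geist (2016) and Brandt and Lederer (2023) take the first route. Duggan and Schwartz (2000), Barberà et al. (2001), and Ching and Zhou (2002) take the second. So do Özyurt and Sanver (2008) and Ianovski and Wilson (2019), who consider choice sets of a fixed size. Brandt et al. (2022) take the third route and derive several forms of indecisiveness from Kelly-strategyproofness.

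The closest precedent for our approach is due to Brandt (2015, Remarks 2 and 5), who notes that enlarging choice sets can make them incomparable under Kelly's extension. Indeed, two distinct sets that share two alternatives are never comparable in that sense. This argument is unavailable for Fishburn's extension, under which *any* two distinct sets are comparable for some voter.

We also use several combinatorial ideas. Logarithmic bounds for dominating sets in tournaments are classical (Erdős, 1963; Megiddo and Vishkin, 1988), and the chains in Appendix A.3 are of the kind studied by Banks (1985). The code in Appendix A.4 is a signed variant of an intersecting code (Cohen and Lempel, 1985), and the map $x\mapsto(x,x^2)$ is a standard Sidon construction (cf. Erdős and Turán, 1941). Computing a value without looking at one group of participants is reminiscent of the protocols of Chandra et al. (1983).

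## 3 Preliminaries

Let $N=\{1,\dots,n\}$ be a set of voters and $A$ a set of $m\ge2$ alternatives. A *ranking* is a strict total order on $A$, and a *profile* $R$ assigns a ranking $\succ_i$ to each voter $i$. We write $X\succ_iY$ if $x\succ_i y$ for all $x\in X$ and $y\in Y$. The *majority margin* of $x$ over $y$ is

$$g_R(x,y)=|\{i\in N: x\succ_i y\}|-|\{i\in N: y\succ_i x\}|.$$

We say that $x$ *beats* $y$, written $x\succ_Ry$, if $g_R(x,y)>0$. It *weakly beats* $y$, written $x\succsim_Ry$, if $g_R(x,y)\ge0$. A *Condorcet winner* beats every other alternative.

A profile $R'$ is an *$i$-deviation* of $R$ if the two profiles agree on all voters other than $i$. In this situation, $\succ_i$ always denotes the ranking in $R$. A deviation changes each margin by at most two, and

$$g_{R'}(x,y)>g_R(x,y)\quad\text{implies}\quad y\succ_i x.\tag{1}$$

Logarithms have base two unless stated otherwise.

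### Social Choice Correspondences

An *SCC* $f$ maps each profile to a non-empty subset of $A$. Its *size* is $\max_R|f(R)|$. A *social choice function (SCF)* maps each profile to one alternative. We use the following standard properties.

- A rule is *anonymous* if it is invariant under permuting the voters, and *neutral* if it commutes with permuting the alternatives.
- An SCC is *unanimous* if $f(R)=\{x\}$ whenever all voters rank $x$ first.
- An SCC is a *Condorcet extension* if $f(R)=\{x\}$ whenever $x$ is a Condorcet winner.

The *Condorcet rule* is the Condorcet extension that returns $A$ in all remaining profiles. The *top cycle* is the smallest non-empty set whose members beat all non-members. The *omninomination rule* returns the alternatives that some voter ranks first.

### Fishburn's Extension and Strategyproofness

For distinct non-empty sets $X,Y\subseteq A$, define

$$X\succ_i^F Y\quad\text{iff}\quad X\setminus Y\succ_i Y\ \text{ and }\ X\succ_i Y\setminus X.$$

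An $i$-deviation $R'$ of $R$ is a *manipulation* if $f(R')\succ_i^Ff(R)$. An SCC is *strategyproof* if it admits no manipulation. This condition never compares different electorates. Hence, applying our constructions to each $n$ separately yields strategyproof SCCs for variable electorates.

## 4 Results

Our main result shows that logarithmically many additional winners protect any anonymous way of resolving majority cycles against manipulation.

**Theorem 1.** *Let $w$ be an anonymous SCF. There is an anonymous and strategyproof Condorcet extension $f$ of size $O(\log(mn))$ such that $w(R)\in f(R)$ for every profile $R$ without a Condorcet winner. The implied constant is absolute.*

The basic idea is already visible for three alternatives $a^0,a^1,a^2$, indexed modulo three. Consider a rule that omits exactly one alternative $a^\sigma$. A voter prefers omitting $a^s$ to omitting $a^r$ only if he ranks $a^r$ first and $a^s$ last. Thus, only one of the two shifts $+1$ and $-1$ of $\sigma$ can ever benefit him. Now let $\sigma$ be the number of voters whose beneficial shift is $+1$. These voters are already counted and can only decrease the count. All other voters can only increase it. The rule is therefore strategyproof, although every voter can always change its outcome.

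The proof extends this example in three steps. First, we use $O(d)$ triples to encode a *state* consisting of four elements of the field with $3^d$ elements. We call the set that encodes a state its *pad*. The encoding ensures that each voter still has at most one beneficial shift of the state.

Second, we store in the state both a checksum of the rankings and an arbitrary *label* of the profile. If $3^d>n$, this can be done so that no voter is able to produce his beneficial shift. Consequently, a manipulation cannot change the label.

Third, we have to stop voters from creating or destroying Condorcet winners. For this, it suffices that every alternative is weakly beaten by another, chosen alternative whenever there is no Condorcet winner. We construct such a set of logarithmic size by following an agenda. A list of $m^2$ agendas is enough for all profiles, so the agenda in use fits into a label of $O(\log m)$ bits. Once the agenda is fixed, the construction cannot be manipulated. The details are in the appendix.

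We show next that a logarithmic number of winners is necessary, even without anonymity.

**Theorem 2.** *Let $n$ be odd and suppose that $s=\min\{m,\lfloor\sqrt n\rfloor-1\}$ is sufficiently large. Every strategyproof Condorcet extension has size at least $\log s-2\log\log s$.*

*Proof.* Let $k=\lfloor\log s-2\log\log s\rfloor$ and fix $S\subseteq A$ with $|S|=s$. Following Erdős (1963), consider a uniformly random tournament on $S$. The probability that some set of $k$ vertices has no vertex beating all of its members is at most

$$s^k(1-2^{-k})^{s-k}\le\exp\big((\ln2-1+o(1))\log^2s\big)<1.$$

Hence, there is a tournament $T$ on $S$ in which every set of at most $k$ vertices is beaten by a common vertex.

We realize $T$ with margins $\pm1$ by the method of McGarvey (1953). All voters rank $S$ above $A\setminus S$. Start with one voter. For each edge $(x,y)$ of $T$ with which he disagrees, add two voters. Within $S$, one of them ranks $x,y$ at the top, the other ranks $x,y$ at the bottom, and they order the rest of $S$ oppositely. This raises the margin of $x$ over $y$ by two and leaves all other pairs in $S$ unaffected. Next, for each $x\in S$, add two voters who rank $S$ oppositely, one of whom ranks $x$ last in $S$. The number of voters is now odd and at most $s^2+s+1\le n$. Further pairs of voters who rank $S$ oppositely complete a profile $R$ with $n$ voters.

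Suppose that $f$ is a Condorcet extension and that $Y=f(R)$ has at most $k$ elements. Choose $x\in S\setminus Y$ that beats all of $Y\cap S$, and let $Z\subseteq S$ be the set of alternatives that beat $x$. Then $Y$ is disjoint from $Z\cup\{x\}$. Take a voter $i$ who ranks $x$ last in $S$, and obtain $R^*$ by giving him a ranking with

$$A\setminus(Z\cup\{x\})\ \succ_i^*\ \{x\}\ \succ_i^*\ Z.$$

In $R^*$, the margin of $x$ is $1$ against each other member of $S$ and $n-2$ against each alternative outside $S$. Thus $f(R^*)=\{x\}$. Since $Y\succ_i^*\{x\}$, voter $i$ can manipulate by deviating from $R^*$ to $R$. A strategyproof Condorcet extension must therefore return at least $k+1$ alternatives for $R$. ∎

The two theorems determine the optimal size for a wide range of parameters.

**Corollary 1.** *Fix $c\ge1$. For odd $n$ with $m^{1/c}\le n\le m^c$, the minimum size of a strategyproof Condorcet extension is $\Theta(\log m)$. The same holds if anonymity is required.*

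The bound in Theorem 1 is uninformative when $n$ is exponential in $m$. One might suspect that all alternatives have to be returned in some profile once the electorate is large enough. Our next theorem rules this out.

**Theorem 3.** *For all $m$ and $n$, there is an anonymous and strategyproof Condorcet extension of size $O(\sqrt m\log^{3/2}m)$, where the implied constant is absolute.*

Here, we can no longer protect an arbitrary label. We instead split the alternatives into blocks and use a label whose every change can be traced to a small set of alternatives. Each voter could benefit from at most one particular change of the label, and the checksum records how he ranks the corresponding set.

The lower bound in Theorem 2 relies on majorities of a single vote. If only clear Condorcet winners have to be elected, the dependence on both $m$ and $n$ disappears.

**Theorem 4.** *Let $0<\varepsilon<1$. For all $m$ and $n$, there is an anonymous and strategyproof SCC $f$ of size at most $336\lceil\log_3(1/\varepsilon)\rceil$ such that $f(R)=\{x\}$ whenever $g_R(x,y)>\varepsilon n+4$ for all $y\ne x$.*

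For $\varepsilon=1/3$ and $n\ge7$, this SCC is unanimous. For $n\le6$, the omninomination rule has size at most six. We obtain the following counterpoint to the Gibbard–Satterthwaite theorem.

**Corollary 2.** *For all $m$ and $n$, there is an anonymous, unanimous, and strategyproof SCC of size at most $336$.*

We have not tried to optimize the constants. Some further comments concern the scope of the results.

**Remark 1 (The top cycle).** The SCCs of Theorems 1 and 3 return a singleton exactly when there is a Condorcet winner. For variable electorates, Brandt and Lederer (2023, Appendix A.4) prove that a strategyproof Condorcet extension with this property contains the top cycle if it is pairwise and homogeneous (invariant under replicating the electorate). Theorem 3 shows that, without these two assumptions, a rule can always reject all but a vanishing fraction of the alternatives.

**Remark 2 (Neutrality).** Neutrality cannot be added to our upper bounds. If $m$ divides $n$, an anonymous and neutral SCC returns $A$ when the voters are split evenly among the cyclic shifts of one ranking. This obstacle is unrelated to incentives, and the result quoted in Remark 1 does not assume neutrality.

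**Remark 3 (Kelly's extension).** Kelly's extension prefers $X$ to a different set $Y$ if every member of $X$ is at least as good as every member of $Y$. Our upper bounds carry over because the resulting notion of strategyproofness is weaker. The manipulation in the proof of Theorem 2 also succeeds in this sense. Hence, Corollary 1 holds for Kelly-strategyproofness as well.

**Remark 4 (Pareto-optimality).** The pads are drawn from a set that is fixed in advance. They may contain Pareto-dominated alternatives and alternatives outside the top cycle. We do not know whether comparable bounds hold for Pareto-optimal SCCs or for refinements of the top cycle. Our proofs also concern individual manipulation only.

**Remark 5 (Very large electorates).** For strategyproof Condorcet extensions defined on all electorates, our results place the optimal size between $(1-o(1))\log m$ and $O(\sqrt m\log^{3/2}m)$. We leave this gap open.

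## A Omitted Proofs

We now prove Theorems 1, 3, and 4. After fixing notation in Appendix A.1, we deal with Condorcet winners in Appendix A.2 and with agendas in Appendix A.3. Appendix A.4 constructs the pads, and Appendix A.5 combines these ingredients.

### A.1 Notation

All finite sets that we choose from are ordered in advance, independently of the profile. The word *first* refers to these orders unless another order is named. The symbol $\bot$ stands for a missing alternative and is ignored when forming sets.

For a positive integer $d$, let $q=3^d$ and let $\mathbb F_q$ be the field with $q$ elements. A *state* is an element of $\mathbb F_q^4$. We also regard $\mathbb F_q^4$ as a vector space of dimension $4d$ over $\mathbb F_3$.

### A.2 Externally Stable Sets

A set $V\subseteq S$ is *externally stable in $S$* if each member of $S\setminus V$ is weakly beaten by a member of $V$. Every non-empty $S$ has such a subset with at most $\log|S|+1$ elements. Indeed, by averaging, some $y\in S$ is beaten by fewer than $|S|/2$ members of $S$, so we can select $y$ and recurse on those members. Let $E_R(S)$ be the first externally stable subset of $S$ that meets this bound. It depends only on the majority relation within $S$.

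Now let $R$ be a profile without a Condorcet winner. Adapting a term of Brandt and Lederer (2023), we call a set $Y$ *Condorcet-stable* if every $x\in A$ is weakly beaten by a member of $Y\setminus\{x\}$.

Suppose that $V$ is externally stable in $A$. At most one member of $V$ beats all other members. If there is such a member, denote it by $x_R(V)$, and let $z_R(V)$ be the first other alternative that weakly beats it. This alternative exists because there is no Condorcet winner. If there is no such member, set $x_R(V)=z_R(V)=\bot$.

**Lemma 1.** *In this situation, $z_R(V)\notin V$, and every superset of $V\cup\{z_R(V)\}$ is Condorcet-stable.*

*Proof.* The first claim holds because $x_R(V)$ beats all other members of $V$. Every alternative other than $x_R(V)$ is weakly beaten by a different alternative in $V$, and $x_R(V)$ is weakly beaten by $z_R(V)$. ∎

The next lemma allows us to concentrate on profiles without Condorcet winners.

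**Lemma 2.** *Let $f$ be a Condorcet extension that returns a Condorcet-stable set whenever there is no Condorcet winner. If an $i$-deviation $R'$ of $R$ is a manipulation, then neither profile has a Condorcet winner.*

*Proof.* Let $Y=f(R)$ and $X=f(R')$, so that $X\succ_i^FY$.

Suppose that $y$ is a Condorcet winner in $R$. Then $Y=\{y\}$, and $X$ either consists of a different Condorcet winner or is Condorcet-stable. In both cases, some $x\in X\setminus Y$ satisfies $g_{R'}(x,y)\ge0>g_R(x,y)$. By (1), $y\succ_ix$, which contradicts $X\setminus Y\succ_iY$.

Suppose that $x$ is a Condorcet winner in $R'$. Symmetrically, some $y\in Y\setminus X$ satisfies $g_{R'}(x,y)>0\ge g_R(x,y)$. Again $y\succ_ix$, which contradicts $X\succ_iY\setminus X$. ∎

In particular, the Condorcet rule is strategyproof. We will use it whenever $m$ is too small to accommodate a pad.

### A.3 Agendas

Let $\ell=\lceil\log(3m)\rceil$. An *agenda* is a sequence $\pi=(\pi_1,\dots,\pi_\ell)$ of linear orders on $A$. Given a set $S\subseteq A$ and a profile $R$, start with $S_0=S$ and perform the following step for $k=1,\dots,\ell$. If $S_{k-1}$ is empty, select nothing and set $S_k=\emptyset$. Otherwise, select the $\pi_k$-first member $b_k$ of $S_{k-1}$ and set

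$$S_k=\{x\in S_{k-1}:x\succ_Rb_k\}.$$

Let $B(\pi,S,R)$ be the set of selected alternatives. We call $\pi$ *complete* for $(S,R)$ if $S_\ell=\emptyset$. In that case, $B(\pi,S,R)$ is externally stable in $S$.

**Lemma 3.** *There is a list of $m^2$ agendas that contains a complete agenda for every pair $(S,R)$.*

*Proof.* Fix $(S,R)$ and draw the orders of an agenda independently and uniformly. Given a non-empty $S_{k-1}$, the alternative $b_k$ is uniform in this set, so the conditional expectation of $|S_k|$ is at most $|S_{k-1}|/2$. The agenda is thus incomplete with probability at most $m2^{-\ell}\le1/3$. Hence, $m^2$ independent agendas are all incomplete with probability at most $3^{-m^2}$.

Completeness depends only on $S$ and the majority relation. There are at most $2^m3^{m(m-1)/2}<3^{m^2}$ such pairs, so the claim follows from a union bound. ∎

**Lemma 4.** *Let $R'$ be an $i$-deviation of $R$, and let $B=B(\pi,S,R)$ and $B'=B(\pi,S,R')$. If $C$ is disjoint from $B\cup B'$, then $C\cup B'\succ_i^FC\cup B$ does not hold.*

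*Proof.* Let $Y=C\cup B$ and $X=C\cup B'$. We may assume that $B\neq B'$. Let $k$ be the first step in which the selections for $R$ and $R'$ differ, including the possibility that only one run selects an alternative. Both runs have selected $b_1,\dots,b_{k-1}$, and these alternatives lie in $X\cap Y$. Let $x$ be the $\pi_k$-first member of $S_{k-1}\cup S'_{k-1}$, where primes refer to the run for $R'$. It belongs to exactly one of these two sets, since otherwise both runs would select it.

Suppose that $x\in S'_{k-1}\setminus S_{k-1}$. Then $x\in B'$. Moreover, $x\notin B$, because $x$ is none of $b_1,\dots,b_{k-1}$ and all later selections for $R$ come from $S_{k-1}$. Hence $x\in X\setminus Y$. For some $j<k$, the alternative $x$ beats $b_j$ in $R'$ but not in $R$. By (1), $b_j\succ_ix$, so $X\setminus Y\succ_iY$ fails.

If $x\in S_{k-1}\setminus S'_{k-1}$, the same reasoning gives $x\in Y\setminus X$. For some $j<k$, the alternative $x$ beats $b_j$ in $R$ but not in $R'$. By (1), $x\succ_ib_j$, so $X\succ_iY\setminus X$ fails. ∎

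### A.4 Pads and Checksums

Throughout this section, fix $d\ge1$ with $m\ge336d$ and a set $P\subseteq A$ of $336d$ alternatives. We first construct pads for which every voter has at most one beneficial shift. This property has to survive when a few further members of $P$ are added to the choice set.

**Lemma 5.** *One can assign to each state $\sigma$ a set $W(\sigma)\subseteq P$ with $224d$ elements, and to each ranking $\succ$ a vector $u(\succ)\in\mathbb F_q^4$, such that the following holds. For all states $\sigma,\sigma'$ and all $U,U'\subseteq A$ with $|(U\cup U')\cap P|\le4d$,*

$$W(\sigma')\cup U'\ \succ^F\ W(\sigma)\cup U\quad\text{implies}\quad\sigma'-\sigma\in\{0,u(\succ)\}.$$

*Proof.* **Step 1: The code.** We claim that there are $\mathbb F_3$-linear maps $\varphi_1,\dots,\varphi_{112d}\colon\mathbb F_q^4\to\mathbb F_3$ such that, for any two distinct non-zero vectors $v,v'$, more than $8d$ indices $j$ satisfy

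$$\varphi_j(v)=-\varphi_j(v')\ne0.\tag{2}$$

Choose the maps independently and uniformly. For a given $j$, condition (2) has probability $2/9$ if $v$ and $v'$ are linearly independent over $\mathbb F_3$. Otherwise $v'=-v$, and the probability is $2/3$. Let $Z$ count the indices that satisfy (2). Markov's inequality and $(23/27)^7<1/3$ give

$$\Pr[Z\le8d]\le3^{8d}\,\mathbb E[3^{-Z}]\le3^{8d}(23/27)^{112d}<3^{-8d}.$$

There are fewer than $3^{8d}$ pairs $(v,v')$, which proves the claim.

**Step 2: The definitions.** Partition $P$ into triples $\{a_j^0,a_j^1,a_j^2\}$ for $j=1,\dots,112d$, with superscripts in $\mathbb F_3$. The pad $W(\sigma)$ arises from $P$ by omitting $a_j^{\varphi_j(\sigma)}$ for every $j$.

Fix a ranking $\succ$. If its best and worst members of triple $j$ are $a_j^r$ and $a_j^s$, respectively, let $e_j=s-r\in\{1,-1\}$. Call a non-zero vector $v$ *tempting* if $\varphi_j(v)=-e_j$ for at most $4d$ indices $j$. At every index that satisfies (2), one of $\varphi_j(v)$ and $\varphi_j(v')$ equals $-e_j$. Step 1 therefore implies that at most one vector is tempting. Let $u(\succ)$ be this vector, or $0$ if there is none.

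**Step 3: The implication.** Let $X=W(\sigma')\cup U'$ and $Y=W(\sigma)\cup U$, and suppose that $X\succ^FY$. Consider a triple $j$ that is disjoint from $U\cup U'$, and let $r=\varphi_j(\sigma)$ and $s=\varphi_j(\sigma')$. If $r\ne s$, then $a_j^r\in X\setminus Y$, $a_j^s\in Y\setminus X$, and the third member lies in $X\cap Y$. Thus $a_j^r$ is the best and $a_j^s$ the worst member of the triple.

It follows that $\varphi_j(\sigma'-\sigma)\in\{0,e_j\}$ for every such $j$. At most $4d$ triples meet $U\cup U'$, so $\sigma'-\sigma$ is zero or tempting. ∎

It remains to ensure that voters cannot produce their beneficial shifts. To this end, we assign to each ranking a *class* $\kappa(\succ)\in\mathbb F_q$. Write $u(\succ)=(u_1,u_2,u_3,u_4)$. We call $\kappa$ *admissible* if, for each ranking with $u_1\ne0$,

$$\kappa(\succ)\in\{0,1\}\quad\text{and}\quad u_1\big(2\kappa(\succ)+u_1\big)\ne u_2.\tag{3}$$

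Since $2u_1\ne0$, one of the values $0$ and $1$ always works. Admissibility does not restrict the classes of rankings with $u_1=0$. The *checksum* of a profile is

$$\chi(R)=\Big(\sum_{i\in N}\kappa(\succ_i),\ \sum_{i\in N}\kappa(\succ_i)^2\Big)\in\mathbb F_q^2.$$

**Lemma 6.** *Let $\kappa$ be admissible and let $R'$ be an $i$-deviation of $R$. Let $\sigma$ and $\sigma'$ be states whose first two coordinates are $\chi(R)$ and $\chi(R')$, respectively. If $\sigma'-\sigma\in\{0,u(\succ_i)\}$, then $\kappa(\succ_i')=\kappa(\succ_i)$.*

*Proof.* Let $\delta=\kappa(\succ_i')-\kappa(\succ_i)$. The first two coordinates of $\sigma'-\sigma$ are $\delta$ and $\delta(2\kappa(\succ_i)+\delta)$. If $\delta\ne0$, then $\sigma'-\sigma=u(\succ_i)$, which contradicts (3). ∎

For Theorems 1 and 4, we use the following admissible assignment.

- If $u_1\neq0$, the class satisfies (3).
- If $u_1=0$ and $u_3\ne0$, the class is $u_4/u_3$.
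- If $u_1=u_3=0$, the class is $0$.

Let $c(R)$ be the first of the $q$ classes with the fewest voters in $R$. Let $R^-$ be the multiset of rankings of the voters outside this class. Thus $R^-$ omits at most $n/q$ voters, and it omits none if $q>n$. Given a function $\lambda$ from multisets of rankings to $\mathbb F_q$, define

$$\sigma(R)=\big(\chi(R),\ \lambda(R^-),\ c(R)\,\lambda(R^-)\big).\tag{4}$$

This state does not depend on the names of the voters.

**Lemma 7.** *Let $\lambda$ be arbitrary and let $R'$ be an $i$-deviation of $R$. If $\sigma(R')-\sigma(R)\in\{0,u(\succ_i)\}$, then voter $i$ keeps his class and $\sigma(R')=\sigma(R)$.*

*Proof.* Voter $i$ keeps his class by Lemma 6. Hence, the checksum and all class sizes are unchanged, and $c(R')=c(R)=:c$. It follows that

$$\sigma(R')-\sigma(R)=(0,0,\delta,c\delta),\qquad\text{where }\delta=\lambda(R'^-)-\lambda(R^-).$$

Suppose that $\delta\ne0$. Then this vector is $u(\succ_i)$, so the class of voter $i$ is $c\delta/\delta=c$. He is therefore omitted in both profiles. This gives $R'^-=R^-$ and thus $\delta=0$, a contradiction. ∎

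### A.5 Proofs of the Main Results

**Proof of Theorem 1.** Let $d\ge8$ be the smallest integer such that $q=3^d$ satisfies

$$q>n\quad\text{and}\quad q\ge m^3(m+1)(336d+1)^{\log(336d)+1}.\tag{5}$$

The last factor is $3^{O(\log^2d)}$, so $d=O(\log(mn))$. If $m<336d$, the Condorcet rule has all required properties. Otherwise, fix $P$ and the pads as in Appendix A.4, and fix a list of agendas as in Lemma 3.

For a profile $R$ without a Condorcet winner, define the following objects.

- Let $S=A\setminus(P\cup\{w(R)\})$, and let $\pi$ be the first agenda in the list that is complete for $(S,R)$.
- Let $B=B(\pi,S,R)$ and $E=E_R(P)$.
- Let $V=B\cup E\cup\{w(R)\}$, which is externally stable in $A$, and let $z=z_R(V)$.

The label of $R$ is $(\pi,w(R),z,E)$. By (5), there are at most $q$ possible labels, so we identify them with distinct elements of $\mathbb F_q$. Profiles with a Condorcet winner receive the value $0$. Since $w$ is anonymous and $q>n$, the label is a function $\lambda(R^-)$. Define $\sigma(R)$ by (4). The SCC $f$ returns the Condorcet winner if there is one, and otherwise

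$$f(R)=W(\sigma(R))\cup V\cup\{z\}.$$

This is an anonymous Condorcet extension that contains $w(R)$ when required. Its size is at most $224d+\ell+\log(336d)+3=O(\log(mn))$.

Suppose that an $i$-deviation $R'$ of $R$ is a manipulation, and mark the objects for $R'$ with primes. By Lemmas 1 and 2, neither profile has a Condorcet winner. Since $B$ avoids $P$ and $d\ge8$,

$$|(V\cup\{z\})\cap P|\le\log(336d)+3\le2d,$$

and the same holds for $R'$. Lemmas 5 and 7 now yield $\sigma(R')=\sigma(R)$. Hence, the two profiles have the same pad and the same label. In particular, they use the same agenda $\pi$ and the same set $S$.

Let $C=W(\sigma(R))\cup E\cup\{w(R),z\}$. Then $f(R)=C\cup B$ and $f(R')=C\cup B'$. The sets $B$ and $B'$ lie in $S$, and neither contains $z=z'$ by Lemma 1. Thus $C$ is disjoint from $B\cup B'$, and the manipulation contradicts Lemma 4. ∎

**Proof of Theorem 3.** Let

$$b=\big\lceil\sqrt{m/\log m}\,\big\rceil\quad\text{and}\quad t=\lceil m/b\rceil+\lceil b(\log m+1)\rceil+2.$$

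Choose the smallest $d$ with $q=3^d\ge(m+1)^t+2$. Then $t\le d=O(\sqrt m\log^{3/2}m)$. If $m<336d$, use the Condorcet rule. Otherwise, fix pads and vectors $u(\succ)$ as in Lemma 5.

**Step 1: The labels.** Partition $A$ into non-empty blocks $A_1,\dots,A_b$ with at most $\lceil m/b\rceil$ members each. For a profile $R$ without a Condorcet winner, the set $V=\bigcup_kE_R(A_k)$ is externally stable in $A$. Define the label

$$\lambda(R)=\big(V,\ x_R(V),\ z_R(V)\big).$$

Since $|V|\le t-2$, at most $(m+1)^t$ labels occur. We identify them with distinct elements of $\mathbb F_q$.

For distinct labels $\alpha=(V,x,z)$ and $\beta=(V',x',z')$, define a set $T(\alpha,\beta)$ of at most $t$ alternatives as follows. If $V\ne V'$, it is the first block on which $V$ and $V'$ differ. Otherwise, it is $V\cup\{z,z'\}$.

We claim that a voter who changes the label from $\alpha$ to $\beta$ must change his ranking of $T(\alpha,\beta)$. If he does not, all margins within this set stay the same. In the first case, this is impossible because $V\cap A_k$ is determined by the margins within $A_k$. In the second case, it implies $x=x'$. Then either $z=z'=\bot$, or both $z$ and $z'$ weakly beat $x$ in both profiles. Each of them is the first such alternative in its own profile, so $z=z'$. This contradicts $\alpha\ne\beta$ and proves the claim.

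**Step 2: The classes.** Assign distinct *codes* in $\mathbb F_q\setminus\{0,1\}$ to all sequences of at most $t$ alternatives. This is possible because there are at most $(m+1)^t$ such sequences. For a ranking $\succ$ with $u(\succ)=(u_1,u_2,u_3,u_4)$, define its class as follows.

- If $u_1\ne0$, the class satisfies (3).
- If $u_1=0$ and $(u_3,u_4)=(\beta-\alpha,\beta^2-\alpha^2)$ for distinct labels $\alpha,\beta$, the class is the code of the sequence that lists $T(\alpha,\beta)$ in the order $\succ$.
- In all other cases, the class is $0$.

The pair in the second case is unique, since $\beta-\alpha=u_3$ and $\beta+\alpha=u_4/u_3$. The assignment is admissible. Moreover, two rankings whose class is the same code agree on the alternatives listed by that code.

**Step 3: The rule.** The SCC $f$ returns the Condorcet winner if there is one. Otherwise, with $\lambda(R)=(V,x,z)$, let

$$\sigma(R)=\big(\chi(R),\ \lambda(R),\ \lambda(R)^2\big)\quad\text{and}\quad f(R)=W(\sigma(R))\cup V\cup\{z\}.$$

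This is an anonymous Condorcet extension of size at most $224d+t$.

Suppose that an $i$-deviation $R'$ of $R$ is a manipulation. By Lemmas 1 and 2, neither profile has a Condorcet winner. Since $2t\le4d$, Lemma 5 gives $\sigma(R')-\sigma(R)\in\{0,u(\succ_i)\}$. By Lemma 6, voter $i$ keeps his class, so the checksum is unchanged. The labels $\alpha=\lambda(R)$ and $\beta=\lambda(R')$ must differ, as otherwise $f(R')=f(R)$. Therefore,

$$u(\succ_i)=(0,0,\beta-\alpha,\beta^2-\alpha^2).$$

The class of voter $i$ is thus the code of his ranking of $T(\alpha,\beta)$. Since he keeps his class, he ranks this set identically in $R$ and $R'$. This contradicts Step 1. ∎

**Proof of Theorem 4.** Let $d=\lceil\log_3(1/\varepsilon)\rceil$ and $M=\varepsilon n+4$. If $m<336d$, use the Condorcet rule. Otherwise, use the pads of Lemma 5 and the classes of Lemma 7. Then $R^-$ omits at most $\varepsilon n$ voters.

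Call $z\ne x$ a *challenger* of $x$ in $R$ if $g_R(x,z)\le M$, and call $x$ a *clear winner* if it has no challenger. Call $x$ the *leader* of $R$ if $g_{R^-}(x,y)>2$ for all $y\ne x$. A profile has at most one clear winner and at most one leader. Let $\lambda(R^-)$ be $1$ if there is a leader and $0$ otherwise, and define $\sigma(R)$ by (4).

If $R$ has a clear winner $x$, let $f(R)=\{x\}$. Otherwise, let $f(R)=W(\sigma(R))\cup U(R)$. Here, $U(R)$ is empty if there is no leader. If $x$ is the leader, $U(R)$ consists of $x$ and the first challenger of $x$ outside $W(\sigma(R))$, if such a challenger exists. Note that $f(R)$ then contains a challenger of $x$ in any case. The SCC $f$ is anonymous, elects clear winners uniquely, and has size at most $224d+2\le336d$.

Suppose that an $i$-deviation $R'$ of $R$ is a manipulation, and let $Y=f(R)$ and $X=f(R')$.

**Case 1: One of the profiles has a clear winner $x$.** In the other profile, all margins of $x$ exceed $\varepsilon n+2$. Hence, $x$ is its leader and no other alternative is a clear winner there. Since $X\ne Y$, the choice set for that profile contains a challenger $z$ of $x$.

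If $Y=\{x\}$, then $z\in X\setminus Y$ and $g_{R'}(x,z)\le M<g_R(x,z)$, so $x\succ_iz$ by (1). If $X=\{x\}$, then $z\in Y\setminus X$ and $g_R(x,z)\le M<g_{R'}(x,z)$, so $z\succ_ix$. Both conclusions contradict $X\succ_i^FY$.

**Case 2: Neither profile has a clear winner.** Since $|U(R)\cup U(R')|\le4\le4d$, Lemmas 5 and 7 show that voter $i$ keeps his class and that $\sigma(R')=\sigma(R)$. Thus, the profiles have a common pad $W$, and either both or neither of them have a leader. Since $X\neq Y$, both do.

The same class is omitted in both profiles, so $R'^-$ arises from $R^-$ by changing at most one ranking. The leader $x$ of $R$ therefore still beats all other alternatives in $R'^-$, which means that it is also the leader of $R'$. In particular, $x\in X\cap Y$.

Let $z$ be the first alternative outside $W$ that challenges $x$ in at least one of the two profiles. Since $X\ne Y$, it exists and challenges $x$ in exactly one of them. If it does so only in $R'$, then $z\in X\setminus Y$ and (1) gives $x\succ_iz$. If it does so only in $R$, then $z\in Y\setminus X$ and (1) gives $z\succ_ix$. Again, both conclusions contradict $X\succ_i^FY$. ∎
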